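# Uncapacitated Lot-Sizing with Convex Stock and Overload Costs: The Size of a Tight Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$-period uncapacitated lot-sizing with one convex stock or overload cost variable per period. Suppose that the cost functions of the first $m+1$ periods have positive curvature at a common interior level of cumulative production. We show that a tight extended formulation whose convex constraints each involve at most $k$ linear forms, or a semidefinite matrix of order $k$, has at least $2^m/\sum_{i\le k}\binom mi$ constraints. With quadratic stock costs and positive final demand, a tight second-order cone formulation thus has size $\Omega(2^n/n^2)$, although the problem can be solved in $O(n^3)$ operations. When piecewise quadratic costs with given coefficients are instead summed into a single variable, we give a second-order cone formulation of accuracy $\varepsilon$ whose size is polynomial in $n$, the number of pieces and $\log(1/\varepsilon)$.

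**Keywords:** lot-sizing, stock overloads, convex costs, extended formulations, second-order cone programming, convex hull

**Mathematics Subject Classification:** 90C11, 90C25, 90B05, 90B30.

## 1 Introduction

Wolsey [21] gave a tight $O(n^2)$ shortest path formulation for uncapacitated lot-sizing with stock upper bounds, stock fixed costs, stock overloads and backlogging. The overload is charged linearly, which gives a convex cost with a single kink. Suppose that the kink is replaced by a curve, such as a quadratic. Dynamic programming still solves the problem, and experience with lot-sizing suggests that the recursion should yield a compact tight formulation, now with conic constraints. Here we show that this expectation fails. If each period keeps its own cost variable, and the costs are curved at a common level in all periods but the last, then no exact formulation by convex constraints of bounded dimension improves on enumerating the set-up patterns by more than a polynomial factor. We also show what can be saved: for the sum of piecewise quadratic costs with given coefficients, exponentially small error can be reached with polynomial size.

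Shortest path formulations of lot-sizing go back to Eppen and Martin [5], and the general passage from dynamic programs to polyhedra is due to Martin, Rardin and Campbell [13]. Stock fixed costs and stock bounds are studied polyhedrally in [20, 1]. Smooth convex stock costs arise when a plan is fixed before random demands are observed, see Sox [19]. The closest positive result is that of Lee, Gómez and Atamtürk [12]. They obtain a tight formulation with $O(n^2)$ second-order cones for a given quadratic cost, when the lots are unrestricted in sign and there are no side constraints. Fattahi and Gómez [6] study a probabilistic weakening of exactness for quadratic problems with indicators. Dependence on $\log(1/\varepsilon)$ is familiar from the polyhedral approximation of the second-order cone [3].

On the negative side, the matching polytope has no compact linear formulation [16], and a recent preprint [14] extends this to semidefinite formulations. Fawzi [7], Averkov [2] and Saunderson [17] show that certain convex sets have no formulation at all by small cones, the last two by Ramsey arguments. Our sets, in the quadratic case, do have second-order cone formulations, and the task is to count the constraints. For this we combine Ramsey theory with the orders of magnitude of the slacks, a device used for linear formulations by Shitov [18].

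Section 2 describes the problem and collects the tools. Section 3 proves the lower bound, and Section 4 presents the approximate formulation.

## 2 The Problem and Background

### 2.1 A Mixed Integer Formulation

The demands are $d_t\ge0$. We write $d_{uv}=\sum_{t=u}^v d_t$ and $[m]=\{1,\dots,m\}$, and assume $D=d_{1n}>0$. The variables are:

- $x_t$, the production in period $t$;
- $y_t$, the binary set-up variable;
- $e_t$, the convex charge incurred at the end of period $t$.

We call $X_t=x_1+\dots+x_t$ the *level* in period $t$. For each $t$ we are given a closed interval $J_t\subseteq[0,D]$, with $J_n=\{D\}$, and a continuous convex function $\varphi_t$ on $J_t$. With $h\ge0$, the problem is

$$
\begin{aligned}
\min\ &\textstyle\sum_{t=1}^n (p_tx_t+f_ty_t+h_te_t)\\
&X_t\in J_t\quad\forall\,t &&(1)\\
&0\le x_t\le Dy_t,\quad y_t\in\{0,1\}\quad\forall\,t&&(2)\\
&e_t\ge\varphi_t(X_t)\quad\forall\,t.&&(3)
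\end{aligned}
$$

Constraint (1) carries any limits on stock or backlog. Let $Z$ be the set of points $(x,y,e)$ satisfying (1)–(3).

We say that $Z$ is *$m$-curved* if it has a point with $X_1=\dots=X_{m+1}=a<X_{m+2}$ such that, for every $t\le m+1$, $a$ is interior to $J_t$, $\varphi_t$ is twice continuously differentiable near $a$, and $\varphi_t''(a)>0$. Three examples follow.

i) *Quadratic stock costs.* Here $J_t=[d_{1t},D]$ and $\varphi_t(X)=(X-d_{1t})^2$. The set is $(n-2)$-curved whenever $d_n>0$.

ii) *Quadratic overloads.* Add $e_t\ge\delta_t^2$ to the model of [21], where $\delta_t$ is the overload above the stock bound $\bar S_t$. The projection on $(x,y,e)$ is $Z$ with $J_t=[0,D]$ for $t<n$ and $\varphi_t(X)=((X-d_{1t}-\bar S_t)^+)^2$. It is $m$-curved if $d_{t+1,n}>\bar S_t$ for all $t\le m+1$. A lower bound for $Z$ then holds for the full model.

iii) *Expected stocks.* If cumulative demand is a random variable $\zeta_t$ with a continuous density, then the second derivative of $\varphi_t(X)=\mathbb E(X-\zeta_t)^+$ is that density.

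A formulation of *size* $r$ and *width* $k$ is a set

$$Q=\{w:\ Bw=b,\ \ L_j(w)\in C_j\ \text{ for } j\in[r]\},$$

where the maps $L_j$ are affine and each $C_j$ is either an arbitrary convex subset of $\mathbb R^k$ or the cone of positive semidefinite matrices of order $k$. Variables and equations are not counted. The formulation is *tight* if $\pi(Q)=\operatorname{conv}(Z)$ for some affine map $\pi$.

Linear inequalities, exponential cones and perspectives of univariate convex functions have width at most 3. A second-order cone of dimension $d\ge3$ splits into $d-2$ cones of dimension 3, each of width 2. We measure the size of second-order cone formulations after this splitting. Some limit on the width is necessary, since $\operatorname{conv}(Z)$ is itself a single constraint of width $3n$.

### 2.2 Basic Results

The next three facts follow from standard arguments. A *run* is a maximal interval of periods with the same level.

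i) *If each $\varphi_t$ has a bounded number of quadratic pieces, the problem is solvable in $O(n^3)$ operations.* Fix an optimal $y$, and take an optimal plan with $\sum_t X_t$ smallest. A run $I$ at a level in $(0,D)$ can be moved slightly within $\bigcap_{t\in I}J_t$. Its level is therefore the smallest minimizer there of $\sum_{t\in I}[h_t\varphi_t(X)+(p_t-p_{t+1})X]$. This leaves $O(n^2)$ candidate levels, each computable in $O(n)$ operations once the breakpoints are sorted. A recursion over periods and levels, using running minima, finds the optimum.

ii) *If each $\varphi_t$ has a bounded number of linear pieces, there is a tight linear formulation of polynomial size.* The candidates now lie in a set of $O(n)$ breakpoints and endpoints that does not depend on the objective. As in [21], the unit flows in the network of periods and levels give the formulation.

iii) *In case i) there is a tight second-order cone formulation of size $O(n2^n)$.* Apply the disjunctive formulation [4] to the convex sets obtained by fixing $y$. Those that are nonempty have a common recession cone.

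An affine function $\ell$ is *valid* if it is nonnegative on $Z$. The first part of the next lemma is a version of the factorization theorem of [22, 10].

**Lemma 1** *Given a tight formulation of size $r$ and width $k$, one can write*

$$\ell(z)=\sum_{j=1}^r T_j(z,\ell)\qquad\text{for all } z\in Z \text{ and all valid }\ell,$$

*where each matrix $T_j$ is nonnegative and has rank at most $(k+1)^2$. Moreover, there is $c_k>0$, depending only on $k$, such that every square submatrix $T$ of $T_j$ of order $k+2$ satisfies*

$$\prod_i T_{i,\omega(i)}\ \ge\ c_k\prod_i T_{ii}\tag{4}$$

*for some permutation $\omega$ other than the identity.*

**Proof.** Eliminate the equations. Take $w^0$ in the relative interior of $Q$, and let $F_j$ be the face of $C_j$ that has $L_j(w^0)$ in its relative interior. Then $L_j(Q)\subseteq F_j$ [15, Theorems 6.6, 18.1 and 18.2], so $C_j$ may be replaced by $F_j$. Lagrangian duality now holds with attained multipliers [15, Theorem 28.2]. Hence each valid $\ell$ satisfies $\ell\circ\pi=\sum_j\ell^j\circ L_j$, where $\ell^j$ is affine and nonnegative on $F_j$. Choose $w(z)\in Q$ with $\pi(w(z))=z$, and set $T_j(z,\ell)=\ell^j(L_j(w(z)))$.

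If $C_j\subseteq\mathbb R^k$, then $T_j$ has rank at most $k+1$. So $\det T=0$, and expanding the determinant gives (4).

Otherwise $F_j$ is isomorphic to a semidefinite cone of order at most $k$. Using one more diagonal entry for the constant term of $\ell^j$, we get $T_j(z,\ell)=\operatorname{tr}(U(z)V(\ell))$ with $U(z),V(\ell)\succeq0$ of order $k+1$. This gives the rank bound. Write each of these matrices as a sum of $k+1$ matrices of the form $uu^\top$. Among the vectors that occur one can choose $u_i,v_i\in\mathbb R^{k+1}$ with $(u_i^\top v_i)^2\ge T_{ii}/(k+1)^2$, and then $(u_i^\top v_{i'})^2\le T_{ii'}$ for all $i,i'$. Expanding $\det(u_i^\top v_{i'})=0$ gives (4). □

A *$q$-cube* in $[N]$ is a list $(I_0;I_1,\dots,I_q)$ of disjoint subsets of $[N]$, where $I_1,\dots,I_q$ are nonempty and have increasing largest elements. It is identified with the family of sets $I_0\cup\bigcup_{i\in E}I_i$, $E\subseteq[q]$, and subcubes are defined by inclusion of families. We use the two-letter case of the theorem of Graham and Rothschild [11]:

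*For all $q\le M$ and $c$ there is an $N$ such that, however the $q$-cubes in $[N]$ are coloured with $c$ colours, some $M$-cube has all its $q$-subcubes of the same colour.*

## 3 The Lower Bound

Throughout this section $Z$ is $m$-curved with $m\ge1$, and a tight formulation of size $r$ and width $k$ is fixed. We renumber the first $m+1$ periods as $0,\dots,m$. We will assign a constraint to each set-up pattern $A\subseteq[m]$, and then show that no constraint can serve many patterns.

### 3.1 Test Points and Valid Inequalities

Call $\sigma=(\sigma_1,\dots,\sigma_m)$ *sparse* if $\sigma_1\ge2$ and $\sigma_{t+1}\ge\sigma_t^4$. Write $\sigma(A)=\sum_{t\in A}\sigma_t$ and $\bar A=[m]\setminus A$. In the construction below, a large lot in period $t$, lightly weighted by the inequality, shifts the best initial level by $\sigma_t$.

**Lemma 2** *Let $\sigma$ range over finitely many sparse sequences, and $\xi,\theta$ over finitely many reals. For $A,S\subseteq[m]$ there are points $z(A,\sigma,\xi)\in Z$ and valid functions $\ell(S,\sigma,\theta)$ such that:*

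*i) the point depends on $\sigma$ only through $(\sigma_t)_{t\in A}$, and the function only through $(\sigma_t)_{t\in S}$;*

*ii) the value of $\ell(S,\sigma,\theta)$ at $z(A,\sigma,\xi)$ is*

$$\big(\xi-\theta+\sigma(A\cap S)+\epsilon_1\big)^2+\epsilon_2,\qquad 0\le\epsilon_1\le m,\quad 0\le\epsilon_2\le(m^2+2)\kappa,\tag{5}$$

*where $\kappa$ is the largest of $1$ and the numbers $\sigma_t\sigma_{t-1}^2$ with $t\in A\cap S$, $t\ge2$.*

**Proof.** We first work with a purely quadratic model. It consists of the pairs $(u,y)$ with $u_0\le\dots\le u_m$ and $y\in\{0,1\}^m$, in which $v_t=u_t-u_{t-1}$ vanishes whenever $y_t=0$.

Put $\beta_0=1$. For $1\le t\le m+1$, put $\beta_t=1/\sigma_{t'}$, where $t'$ is the first element of $S$ with $t'\ge t$, and $\beta_t=0$ if there is none. The sequence $\beta$ is nonincreasing. Put $g_t=\sigma_t^2$ for $t\in S$ and $g_t=0$ otherwise. Define

$$G(u,y)=\sum_{t=0}^m(\beta_t-\beta_{t+1})(u_t-\theta)^2-\sum_{t=1}^m\beta_t(1-\beta_t)(2g_tv_t-g_t^2y_t).\tag{6}$$

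The first sum expands to

$$(u_0-\theta)^2+2(u_0-\theta)\sum_t\beta_tv_t+\sum_t\beta_tv_t^2+2\sum_{t'<t}\beta_tv_{t'}v_t,$$

with indices in $[m]$. Since $v_ty_t=v_t$ and $y_t^2=y_t$, it follows that

$$G=\Big(u_0-\theta+\sum_t\beta_tv_t\Big)^2+\sum_t\beta_t(1-\beta_t)(v_t-g_ty_t)^2+2\sum_{t'<t}(1-\beta_{t'})\beta_tv_{t'}v_t\ \ge 0.\tag{7}$$

The middle terms are slacks of perspective cuts [8]. The last sum is where the sign of the lots matters.

The test point has $u_0=\xi$, with $(v_t,y_t)=(\sigma_t^2,1)$ for $t\in A$ and $(0,0)$ otherwise. For $t\in A\cap S$ we have $\beta_tv_t=\sigma_t$ and $v_t=g_ty_t$, and $\beta_tv_{t'}v_t\le\sigma_t\sigma_{t-1}^2$ for $t'<t$. For $t\in A\setminus S$ we have $\beta_t\le\sigma_t^{-4}$, so $\beta_tv_t$, $\beta_tv_t^2$ and $\beta_tv_{t'}v_t$ are at most 1. By (7), $G$ has the form (5) with $\epsilon_2\le m^2\kappa$.

We pass to $Z$ by setting $X_t=a+\lambda u_t$ for $t\le m$, with $\lambda>0$ small. In the test points, the later levels are those of the plan in the definition of $m$-curved, the remaining set-up variables equal 1, and $e_t=\varphi_t(X_t)$. These points are feasible for small $\lambda$.

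Let $\ell$ be $1+G$, with each $u_t^2$ in the expansion of (6) replaced by

$$\frac{2\,[\,e_t-\varphi_t(a)-\lambda\varphi_t'(a)u_t\,]}{\lambda^2\varphi_t''(a)} .$$

This is affine in $(x,y,e)$ and nondecreasing in $e$. At $e_t=\varphi_t(X_t)$ it equals $1+G_\lambda(u,y)$, where $G_\lambda$ is convex in $u$ and tends to $G$ uniformly on bounded sets as $\lambda\to0$. So (5) holds for small $\lambda$.

It remains to show that $G_\lambda\ge-1$ on all feasible plans. Let $s=\max(S\cup\{0\})$. The only levels that occur in $G$ and $G_\lambda$ are $u_0,\dots,u_s$. Both $u_0$ and $u_s$ have positive weight in (6), and the others lie between them. Hence there is a box $\max_{t\le s}|u_t|\le H$ such that $G(u,y)\ge G(0,y)+2$ at all points of the model on its boundary.

For small $\lambda$ we have $|G_\lambda-G|\le1$ on the box, so $G_\lambda\ge-1$ there. On the boundary $G_\lambda(u,y)\ge G_\lambda(0,y)$. By convexity, $G_\lambda$ does not decrease further out along a ray from $0$. Thus $\ell$ is valid. As the family is finite, one $\lambda$ serves for all its members, which gives i). □

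### 3.2 Assigning a Constraint to Each Set-up Pattern

Set $\eta=1/(4r(4m+1))$, take an integer $R>(1+4/\eta)^{(k+1)^2}$, and set $M=m+R-1$. Comparing volumes of balls in the row space gives the following fact.

(P) *A matrix with $R$ rows, entries in $[0,2]$ and rank at most $(k+1)^2$ has two rows that differ by at most $\eta$ in every column.*

Let $\tau$ be a large number, to be chosen in terms of $m,k,r$ only, and let $\nu_i=\tau^{(3m+5)^i}$ for $i\in[N]$. The integer $N$ is fixed in Lemma 3. A cube $(I_0;I_1,\dots,I_q)$ has *base* $b=\sum_{i\in I_0}\nu_i$ and *scales* $\sigma_s=\sum_{i\in I_s}\nu_i$. Each scale lies between its largest term and twice that term. So for large $\tau$,

$$\sigma_1\ge\tau,\qquad \sigma_{s+1}\ge\sigma_s^{3m+4}.\tag{8}$$

We apply Lemma 2 to all sequences of $m$ scales of a cube, with $\xi,\theta$ ranging over the subset sums of $\nu$.

A *probe* in a $q$-cube is a tuple $(A,P,E,s)$ with $A\subseteq[m]$, $P=\{P_1<\dots<P_m\}\subseteq[q]$, $E\subseteq[q]$ and $s\in[q]\setminus E$, such that

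$$P_t\notin E\ \text{ for } t\in A,\qquad P_t\in E\cup\{s\}\ \text{ for }t\notin A.\tag{9}$$

With $\sigma_P=(\sigma_{P_1},\dots,\sigma_{P_m})$, the probe determines the pair

$$z=z\big(A,\ \sigma_P,\ b+\sigma(E)\big),\qquad \ell=\ell\big(\bar A,\ \sigma_P,\ b+\sigma(E)+\sigma_s\big).$$

By (5), $\sigma_s^2/2\le\ell(z)\le2\sigma_s^2$ for large $\tau$. The *share* of constraint $j$ in the probe is $T_j(z,\ell)/\sigma_s^2$. The shares lie in $[0,2]$ and sum to at least $1/2$. The *position* of the probe is

$$|\{t:P_t<s\}|+|\{t:P_t\le s\}|\ \in\{0,\dots,2m\}.$$

**Lemma 3** *For $N$ large enough there is an $M$-cube in which any two probes with the same $A$ and the same position give each constraint shares that differ by at most $\eta$.*

**Proof.** All $(m+1)$-cubes have the same tuples as probes. Colour each such cube by the list of the integers $\lfloor\text{share}/\eta\rfloor$, over all probes and all constraints. The number of colours depends only on $m$ and $r$. By the Graham–Rothschild theorem there is an $(M+1)$-cube whose $(m+1)$-subcubes all have one colour. We claim that its $M$-cube $(I_0;I_1,\dots,I_M)$ has the required property.

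Given a probe in it, let $P'=P\cup\{s\}$ if $s\notin P$, and $P'=P\cup\{M+1\}$ otherwise. Form the $(m+1)$-subcube that has the sets $I_i$, $i\in P'$, and whose fixed part is $I_0\cup\bigcup_{i\in E\setminus P'}I_i$. It contains a probe with the same point, the same function and the same scale $\sigma_s$. By (9), $E\cap P'=\{P_t:t\notin A\}\setminus\{s\}$. So the tuple of this probe in the subcube is determined by $A$ and the position. Equality of colours proves the claim. □

From now on all probes are in this cube. Low rank lets us remove the dependence on the position.

**Lemma 4** *For each $A\subseteq[m]$ there is a constraint $j(A)$ whose share is at least $1/(4r)$ in every probe with pattern $A$.*

**Proof.** Fix $A$, a constraint $j$ and a period $t\in[m]$. Put $P_i=i$ for $i<t$ and $P_i=i+R-1$ for $i>t$. Let $W=\{t,\dots,t+R-1\}$ and $E_0=\{P_i:i\notin A,\ i\ne t\}$. For $s,c\in W$ we define a probe with $P_t=c$ as follows.

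i) If $t\in A$, take $E=E_0$. By Lemma 2 i), the point depends only on $c$ and the function only on $s$.

ii) If $t\notin A$, take $E=E_0\cup(W\setminus\{s\})$. Now $E\cup\{s\}$ is fixed, so the function depends only on $c$ and the point only on $s$.

In both cases (9) holds. The shares of $j$, with rows $s$ and columns $c$, form a submatrix of $T_j$ or of its transpose, with rescaled rows. By (P), two rows $s<s'$ agree to within $\eta$. In column $c=s'$ their probes have positions $2t-2$ and $2t-1$. In column $c=s$ they have positions $2t-1$ and $2t$.

Thus any two consecutive positions contain probes whose shares of $j$ differ by at most $\eta$. Together with Lemma 3, the shares of $j$ in any two probes with pattern $A$ differ by at most $2m\eta+(2m+1)\eta=1/(4r)$. Take any one such probe, and let $j(A)$ be a constraint with share at least $1/(2r)$ in it. □

### 3.3 Counting the Constraints

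A *chain of length $q$* is a list of sets $A_0,\dots,A_q\subseteq[m]$ with periods $0=t_0<t_1<\dots<t_q$ such that, for all $i'<i$, the largest element on which $A_i$ and $A_{i'}$ differ is $t_i$, and $t_i\in A_i$. The next proof follows the usual induction for Sauer's lemma.

**Lemma 5** *A family of more than $\sum_{i<q}\binom mi$ subsets of $[m]$ contains a chain of length $q$.*

**Proof.** The cases $q=0$ and $m=0$ are immediate. Let $\mathcal A_1$ consist of the members that contain $m$, and $\mathcal A_0$ of the others. If either part has more than $\sum_{i<q}\binom{m-1}i$ members, apply induction on $m$ to it. Otherwise $\mathcal A_1$ is nonempty and, by Pascal's rule, $|\mathcal A_0|>\sum_{i<q-1}\binom{m-1}i$. Then $\mathcal A_0$ contains a chain of length $q-1$. Append any member of $\mathcal A_1$, with $t_q=m$. □

**Theorem 6** *If $Z$ is $m$-curved, every tight formulation of width $k$ has size*

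$$r\ \ge\ \frac{2^m}{\sum_{i=0}^k\binom mi}.$$

**Proof.** Suppose not. Then some constraint $j$ equals $j(A)$ for more than $\sum_{i\le k}\binom mi$ patterns. By Lemma 5 these contain a chain $A_0,\dots,A_{k+1}$. In particular $k+1\le m$.

Renumber the first $m+1$ scales of the cube as $\sigma_0,\dots,\sigma_m$. Let $(z_i,\ell_i)$ be the pair given by the probe with pattern $A_i$, $P=[m]$, $E=\bar A_i$ and $s=t_i$. Put $T_{ii'}=T_j(z_i,\ell_{i'})$. By Lemmas 4 and 1,

$$T_{ii}\ge\sigma_{t_i}^2/(4r),\qquad T_{ii'}\le\ell_{i'}(z_i).$$

In the expression (5) for $\ell_{i'}(z_i)$, the set $A\cap S$ is $A_i\setminus A_{i'}$, and

$$\xi-\theta+\sigma(A\cap S)=\sigma(\bar A_i)-\sigma(\bar A_{i'})-\sigma_{t_{i'}}+\sigma(A_i\setminus A_{i'})=\sigma(A_{i'}\setminus A_i)-\sigma_{t_{i'}}.\tag{10}$$

Let $\omega$ be the permutation in (4), and $i$ the largest index that it moves. Put $t=t_i\ge1$ and $\mu=\sigma_{t-1}$. The sets $A_0,\dots,A_i$ agree above $t$, and only $A_i$ among them contains $t$. So for $i',i''<i$, (5) and (10) give

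$$T_{ii'}=O(\sigma_t\mu^2),\qquad T_{i'i}=O(\mu^3),\qquad T_{i'i''}=O(\mu^3),$$

with constants depending only on $m$. For the middle estimate, the term $\sigma_t$ of $\sigma(A_i\setminus A_{i'})$ cancels $\sigma_{t_i}$.

Cancel the fixed points of $\omega$ in (4). The left side is then $O(\sigma_t\mu^{3(k+2)})$, and the right side is at least $c_k\sigma_t^2/(4r)^{k+2}$. Hence $\sigma_t\le C\mu^{3m+3}$, where $C$ depends only on $m,k,r$. But (8) gives $\sigma_t\ge\tau\mu^{3m+3}$. Choosing $\tau>C$ yields a contradiction. □

The bound is exponential in $m$ whenever $k\le cm$ for a fixed $c<1/2$. Combined with Section 2.2, it gives:

**Corollary 7** *i) For quadratic stock costs and any demands with $d_n>0$, the smallest tight second-order cone formulation of $Z$ has size between $\Omega(2^n/n^2)$ and $O(n2^n)$.*

*ii) Let $\varphi$ be a continuous convex function on $\mathbb R_+$ made of finitely many twice continuously differentiable pieces. Take $J_t=[d_{1t},D]$ and $\varphi_t(X)=\varphi(X-d_{1t})$. Tight formulations of bounded width and polynomial size exist for all $n$ and all demands if and only if $\varphi$ is piecewise linear.*

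**Proof.** For i), use Theorem 6 with $m=n-2$ and $k=2$, and fact iii) of Section 2.2. In ii), sufficiency is fact ii). If $\varphi$ is not piecewise linear, then $\varphi''(a)>0$ at an interior point $a$ of some piece. The demands $d_1=\dots=d_{n-1}=0$, $d_n>a$ then give an $(n-2)$-curved set. □

## 4 An Approximate Formulation for Given Cost Coefficients

We now suppose that the $\varphi_t$ are piecewise quadratic, and that the coefficients $h_t$ are given and absorbed into them. Let $Z^\Sigma$ be the set of $(x,y,e_0)$ satisfying (1), (2) and $e_0\ge\sum_t\varphi_t(X_t)$. The costs $p$ and $f$ remain arbitrary.

A shortest path formulation on a uniform grid of levels has size polynomial in the inverse of the accuracy. To obtain logarithmic dependence, we let an arc place a whole cluster of nearby levels. The cluster is described in an unbalanced Haar basis [9], in which the cost separates.

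The points $0$ and $D$, the ends of the $J_t$ and the breakpoints of the $\varphi_t$ cut $[0,D]$ into $K$ closed intervals, called *zones*. On a zone $[L,U]\subseteq J_t$, write $\varphi_t(X)=w_tX^2+c_tX+\text{const}$, with $w_t\ge0$.

Let $1/\varepsilon$ be an integer, at least 2. A plan is *$\varepsilon$-separated* if, in every zone, any two distinct numbers among $L$, $U$ and the levels in the zone differ by at least $\varepsilon(U-L)$. Each zone has a grid

$$\Gamma=\{\,i\,2^{-j}(U-L):\ i=0,\dots,16n^2,\ \ j=0,\dots,\lceil\log_2(4n/\varepsilon)\rceil\,\}.$$

Taking the largest step $2^{-j}(U-L)$ not exceeding $\gamma/(4n)$ shows that

$$\Gamma\cap[v,\ v+\gamma/(4n)]\neq\emptyset\quad\text{if }\ \varepsilon(U-L)\le\gamma\le U-L\ \text{ and }\ 0\le v\le2n\gamma.\tag{11}$$

The *marks* of the zone are its points of the form $L+g$ or $U-g$ with $g\in\Gamma$.

There are three kinds of *states*:

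- a root;
- nodes $(t,\mu)$, where $0\le t\le n$ and $\mu$ is a mark;
- for each zone, clusters $(I,\alpha,\beta)$, where $I$ is a nonempty interval of periods and $\alpha,\beta\in\Gamma$.

A *rule* replaces a state by at most two others. It may have a real parameter $\delta$, in which case it adds $\delta o$ to the vector $X$ for a fixed vector $o$. There are four types of rules.

i) The root may be replaced by $(t,0)$ if $0\in J_i$ for all $i\le t$, at cost $\sum_{i\le t}\varphi_i(0)$. At no cost, a node $(t,\mu)$ may move to the next higher mark, and a node $(n,\mu)$ may be removed.

ii) A node $(t,\mu)$ may be replaced by a node $(t',\mu')$ and a cluster $(I,\alpha,\beta)$ with $I=\{t+1,\dots,t'\}$. Here $\mu\le\mu'$ are marks of the cluster's zone, and $[\mu,\mu']\subseteq J_i$ for all $i\in I$. The parameter satisfies $\mu+\alpha\le\delta\le\mu'-\beta$, the vector $o$ is the indicator of $I$, and the cost is $\sum_{i\in I}\varphi_i(\delta)$.

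iii) A cluster $(I,\alpha,\beta)$ whose zone lies in every $J_i$, $i\in I$, may be split into clusters $(I_1,\alpha_1,\beta_1)$ and $(I_2,\alpha_2,\beta_2)$ of the same zone. Here $I_1$ is an initial part of $I$ and $I_2$ is the rest. Let $\theta=w(I_2)/w(I)$, with $\theta=0$ if $w(I)=0$. The parameter satisfies

$$\beta_1+\alpha_2\le\delta,\qquad\alpha_1+\theta\delta\le\alpha,\qquad\beta_2+(1-\theta)\delta\le\beta.\tag{12}$$

The vector $o$ equals $-\theta$ on $I_1$, $1-\theta$ on $I_2$ and $0$ elsewhere. The cost is $\sum_{i\in I}(w_io_i^2\delta^2+c_io_i\delta)$.

iv) A cluster may be removed at no cost. This records a set-up in its first period.

Rules with no feasible parameter are omitted. Each rule $\rho$ then has an interval $[\underline\delta_\rho,\overline\delta_\rho]$, taken as $\{0\}$ if there is no parameter, a vector $o^\rho$ and a convex quadratic cost $C_\rho$. A *derivation* starts from the root with $X=0$ and applies rules until no state is left.

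The formulation $Q_\varepsilon$ is:

$$
\begin{aligned}
&\sum_{\rho\text{ replaces }s}z_\rho-\sum_{\rho\text{ creates }s}z_\rho=\begin{cases}1&\text{if }s\text{ is the root}\\0&\text{for all other states }s\end{cases}&&(13)\\
&z_\rho\ge0,\qquad\underline\delta_\rho z_\rho\le v_\rho\le\overline\delta_\rho z_\rho\quad\forall\,\rho&&(14)\\
&X=\sum_\rho v_\rho o^\rho,\qquad 1\ge y_t\ge\sum_{\rho\text{ records }t}z_\rho\quad\forall\,t&&(15)\\
&e_0\ge\sum_\rho z_\rho\,C_\rho(v_\rho/z_\rho).&&(16)
\end{aligned}
$$

Equations (13) are the flow equations of [13]. In (16), terms with $z_\rho=0$ are zero, and each term needs at most one three-dimensional second-order cone.

**Lemma 8** *Every derivation gives a feasible plan that produces only in the recorded periods. The total cost of its rules is $\sum_t\varphi_t(X_t)$.*

**Proof.** By induction and (12), the rules applied to a cluster $(I,\alpha,\beta)$ and its descendants add a nondecreasing vector on $I$ with entries in $[-\alpha,\beta]$. This vector is constant between recorded periods. Rule ii) places the resulting levels in $[\mu,\mu']$. So the plan is nondecreasing, satisfies (1), and produces only in recorded periods.

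The vector of a split satisfies $\sum_iw_io_i=0$, and the vectors added by its ancestors are constant on $I$. Hence all cross terms vanish when $\sum_i w_iX_i^2$ is expanded over a cluster. This proves the claim on the cost. □

**Lemma 9** *Every feasible $\varepsilon$-separated plan is given by a derivation that records exactly its production periods.*

**Proof.** A run at level $0$ is handled by rule i). A run at any other end of a zone is handled by rules ii) and iv), with $\mu=\mu'$ and $\alpha=\beta=0$. Now consider the levels interior to a zone. They divide it into at most $n$ *gaps*, each of length at least $\varepsilon(U-L)$.

Let $I$ consist of $q$ consecutive runs at these levels, and let $\gamma$ be the longest gap between them, with $\gamma=0$ if $q=1$. We claim that there are $\alpha,\beta\in\Gamma$ and a centre $a_I$ in the range of these levels such that:

- the cluster $(I,\alpha,\beta)$ derives the vector $(X_i-a_I)_{i\in I}$, recording the first period of each run;
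- the interval $[a_I-\alpha,a_I+\beta]$ exceeds that range by at most $(q-1)\gamma/(4n)$ on each side.

For $q=1$, take $\alpha=\beta=0$. Otherwise split $I$ at a longest gap, apply induction to both parts, and put $\delta=a_{I_2}-a_{I_1}$ and $a_I=a_{I_1}+\theta\delta$. The two intervals intrude into that gap by at most $\gamma/4$ each, so $\beta_1+\alpha_2\le\delta$. The numbers $\alpha_1+\theta\delta$ and $\beta_2+(1-\theta)\delta$ are at most $2n\gamma$. Rounding them up by (11) gives $\alpha$ and $\beta$, and proves the claim.

Call a gap a *cut* if it is at least as long as all gaps below it, or at least as long as all gaps above it. The first and last gaps are cuts. The midpoint of a cut of length $\gamma$ is within $n\gamma$ of $L$ or of $U$. By (11), there is a mark within $\gamma/4$ of this midpoint.

The longest gap between two consecutive cuts is no longer than either of them. Indeed, suppose that it is longer than the lower cut. That cut must then be at least as long as all gaps below it, so the longer gap is a cut too, a contradiction. The upper cut is symmetric.

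By the claim, the runs between two consecutive cuts therefore form a cluster whose interval lies between the two chosen marks. Place it by rule ii) with $\delta=a_I$, and connect successive placements by rule i). □

**Theorem 10** *For convex piecewise quadratic $\varphi_t$ with $K$ zones, $Q_\varepsilon$ is a second-order cone formulation of size $O(Kn^{15}\log^6(n/\varepsilon))$. Its projection $P_\varepsilon$ on $(x,y,e_0)$ has the following properties.*

*i) $P_\varepsilon\subseteq\operatorname{conv}(Z^\Sigma)$, and $P_\varepsilon$ contains every point of $Z^\Sigma$ whose plan is $\varepsilon$-separated.*

*ii) For every point of $\operatorname{conv}(Z^\Sigma)$ there is a point of $P_\varepsilon$ with the same $y$, with each $X_t$ within $\varepsilon D$, and with $e_0$ within $\varepsilon nD\Lambda$. Here $\Lambda$ is a common Lipschitz constant of the $\varphi_t$.*

**Proof.** There are $O(Kn^3|\Gamma|^6)$ rules, and $|\Gamma|=O(n^2\log(n/\varepsilon))$. This gives the size.

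Take a point of $Q_\varepsilon$. Build a random derivation by replacing each state that appears by a rule $\rho$, chosen with probability proportional to $z_\rho$, with parameter $v_\rho/z_\rho$. The rules are acyclic, so by (13) the expected number of uses of $\rho$ is $z_\rho$. By Lemma 8 we obtain a random feasible plan. Its mean level vector is $X$, its mean cost is at most $e_0$, and it has a set-up in $t$ with probability at most $y_t$. Adding set-ups at random and raising the cost variable shows that the point lies in $\operatorname{conv}(Z^\Sigma)$.

Conversely, a derivation from Lemma 9 uses each rule at most once. Setting $z_\rho=1$ and $v_\rho=\delta$ on the rules it uses, and zero elsewhere, satisfies (13)–(16). This proves i).

For ii), round each level of a plan down to the form $L+i\varepsilon(U-L)$ in its zone, with $i$ an integer. The result is $\varepsilon$-separated and feasible with the same $y$. No level moves by more than $\varepsilon D$, so the cost changes by at most $\varepsilon nD\Lambda$. Apply this to each term of a convex combination. □

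The candidate levels of Section 2.2 have polynomial encoding length. So for rational data, one formulation $Q_\varepsilon$ of size polynomial in $B$ and the length of the data gives the exact optimal value for all costs $(p,f)$ of encoding length at most $B$.

Theorems 6 and 10 concern different sets. The lower bound is for exact formulations that keep one cost variable per period, and so serve all coefficients $h$ at once. It says nothing about approximations. We leave open whether $\operatorname{conv}(Z^\Sigma)$ has an exact second-order cone formulation of polynomial size, and whether, for quadratic costs, $\operatorname{conv}(Z)$ has a compact semidefinite formulation with blocks of large order.
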